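# Which Noises Can Toeplitz Rectification Whiten? Exact Conditions and a Lower Bound for Robust Model Order Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terreaux, Ovarlez and Pascal count sources in Complex Elliptically Symmetric (CES) noise by whitening the data with a Toeplitz-rectified covariance estimate and thresholding the eigenvalues of Maronna's estimator. They assume summable noise correlations. This paper determines which noises the method can handle, for a fixed spectral measure and a dimension proportional to the sample size. The whitening is consistent if and only if the spectral measure is *symmetric*: adjacent short intervals of equal length must carry asymptotically equal mass. Summability is neither necessary nor sufficient, and some purely singular spectra qualify. The main result is a lower bound. No nonnegative lag window, taper or multitaper whitens a non-symmetric noise, provided that the tapers have bounded peak factor or the noise is polynomially conditioned. Finally, the source-free threshold is valid for all admissible aspect ratios and weight parameters exactly when the Poisson integral of the spectrum is asymptotically monotone. This holds if the correlations satisfy $\sum|k||c_k|<\infty$, and no smaller power of $|k|$ suffices.

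## I. Introduction

Counting sources from the eigenvalues of a large covariance matrix requires knowing where the noise eigenvalues end. For white CES noise, Random Matrix Theory answers this question for Maronna's $M$-estimator [3], [4]. For noise with an unknown Toeplitz scatter matrix, Terreaux, Ovarlez and Pascal [1] first whiten the data. They sum the diagonals of the Sample Covariance Matrix (SCM), or of a Fixed-Point (FP) estimator, and divide by the dimension. This rectification is biased, but it preserves positivity, so the result can be used for whitening.

The existing guarantees are sufficient conditions. Vinogradova, Couillet and Hachem [5] prove consistent whitening for summable correlations and a spectral density bounded away from zero. Summability is also assumed in [1] and in its 2026 extension [2]. The closest work is by Tian and Yao [6]. For densities with a regularly varying pole, they show that the unbiased estimator whitens and the biased one does not. They note that their argument extends to many tapered estimators. To our knowledge, no necessary and sufficient condition has been given, nor a lower bound for general spectra and windows.

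We give both. The answer is the class of symmetric measures, which comes from quasiconformal geometry [7] and has been characterized through harmonic extensions [8], [9]. The difficulty in the lower bound is that the window may change with the dimension, need not have a limiting shape, and may be designed with knowledge of the noise. We handle this with a gradient estimate for convolution powers that is uniform over all windows. The estimate is modelled on the Li–Yau inequality [10]. Its proof combines the score averaging used for Fisher information inequalities [11] with a weighted Bernstein inequality of the kind studied in [12].

Section II sets out the model. Section III gives exact conditions for the method of [1], Section IV states the lower bound, and Section V compares examples. The proofs are in the appendices.

*Notations.* $\|\cdot\|$ is the spectral norm, $\preceq$ the Loewner order and $\circ$ the entrywise product. Measures on the circle are identified with $2\pi$-periodic measures on $\mathbb R$. Convolution with an integrable kernel is over $\mathbb R$, and convolution of two periodic objects is over one period. For a kernel $G$ on $\mathbb R$, $G_\sigma(y)=\sigma G(\sigma y)$ and $\widehat G(\xi)=\int G(y)e^{-i\xi y}dy$. The matrix $\mathcal L_m(\mu)=(c_{j-l})_{0\le j,l<m}$ is built from $c_k=\frac1{2\pi}\int_{[0,2\pi)}e^{-ik\omega}d\mu(\omega)$, and similarly for a density. The letter $\kappa$ denotes positive constants that do not depend on the dimension, scale, frequency or window.

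## II. Model and Assumptions

The observations are
$$\mathbf y_i=\mathbf M\mathbf s_i+\sqrt{\tau_i}\,\mathbf C^{1/2}\mathbf x_i\in\mathbb C^m,\qquad 0\le i<N,$$
where $\mathbf M$ has $p$ columns.

**Assumption 1.** $m/N\to c\in(0,1)$. The $\mathbf x_i$ are independent and uniform on the complex sphere of radius $\sqrt m$. The textures $\tau_i>0$ are i.i.d. and independent of the $\mathbf x_i$. They have mean one and a finite moment of some order greater than one.

**Assumption 2.** $\mathbf C=\mathbf C_m=\mathcal L_m(\mu)$ for a fixed finite positive measure $\mu$ with infinite support on the circle. This is the general form of a stationary noise whose covariance matrices are all invertible.

**Assumption 3.** $p$ is fixed, the columns of $\mathbf M$ are bounded in $\ell^1$, and $N^{-1}\sum_i\|\mathbf s_i\|^2$ is almost surely bounded.

As in [1], take $u(x)=(1+\alpha)/(x+\alpha)$, where $\alpha>0$ and $c(1+\alpha)<1$. Call such a pair $(c,\alpha)$ admissible. Maronna's estimator of vectors $\mathbf z_i$ solves
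$$\boldsymbol\Sigma=\frac1N\sum_i u\Big(\frac1m\mathbf z_i^H\boldsymbol\Sigma^{-1}\mathbf z_i\Big)\mathbf z_i\mathbf z_i^H .$$
Let $\hat{\boldsymbol\Sigma}$ be this estimator for the ideally whitened data $\mathbf C^{-1/2}\mathbf y_i$. Put $g(x)=x/(1-\frac mNxu(x))$, $v(x)=u(g^{-1}(x))$ and $\psi(x)=xv(x)$. Define $\gamma$ and $\hat{\mathbf S}$ by
$$\frac1N\sum_i\frac{\psi(\tau_i\gamma)}{1+\frac mN\psi(\tau_i\gamma)}=1,\qquad \hat{\mathbf S}=\frac1N\sum_i v(\tau_i\gamma)\,\mathbf C^{-1/2}\mathbf y_i\mathbf y_i^H\mathbf C^{-1/2}.$$

We use the following result of [3]. If $p=0$, then almost surely $\hat{\boldsymbol\Sigma}$ exists and is unique for large $N$, $\gamma$ stays in a compact subset of $(0,\infty)$, and
$$\|\hat{\boldsymbol\Sigma}-\hat{\mathbf S}\|\to0.\tag{1}$$
For our $u$, the tail condition of [3] reads $\mathbb P(\tau>x)=o(1/x)$, which follows from Assumption 1.

**Assumption 4.** When $p>0$, statements involving Maronna's estimator assume these same conclusions. They concern only ideally whitened data, and [1] takes them from [4].

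Let $a_N=N^{-1}\sum_i\tau_iv(\tau_i\gamma)$. The equation for $\gamma$ gives $a_N\ge1/\gamma$. Throughout, $\hat{\mathbf C}$ is either of
$$\hat{\mathbf C}_{SCM}=\frac1N\sum_i\mathbf y_i\mathbf y_i^H,\qquad \hat{\mathbf C}_{FP}=a_N^{-1}\,\mathbf C^{1/2}\hat{\boldsymbol\Sigma}\,\mathbf C^{1/2}.$$
The second is Maronna's estimator of the raw data, divided by the empirical version of the constant used in [1].

The rectification $\mathcal T(\mathbf R)$ is the Toeplitz matrix whose $k$-th diagonal equals $m^{-1}\sum_{j-l=k}R_{jl}$. The method whitens with $\check{\mathbf C}=\mathcal T(\hat{\mathbf C})$ and computes Maronna's estimator $\check{\boldsymbol\Sigma}$ of the whitened data. By equivariance,
$$\check{\boldsymbol\Sigma}=\mathbf B\hat{\boldsymbol\Sigma}\mathbf B^H,\qquad \mathbf B=\check{\mathbf C}^{-1/2}\mathbf C^{1/2}.\tag{2}$$
The estimated order is the number of eigenvalues of $\check{\boldsymbol\Sigma}$ above
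$$t=\frac{(1+\alpha)(1+\sqrt c)^2}{\gamma\,(1-c(1+\alpha))}.$$

## III. Model Order Selection: Exact Conditions

### A. Whitening Step

The measure $\mu$ is **symmetric** if every interval of positive length has positive mass and
$$\lim_{\ell\to0}\ \sup_x\left|\frac{\mu([x,x+\ell))}{\mu([x-\ell,x))}-1\right|=0 .$$
This classical term does not mean that the spectrum is even.

**Theorem 1 (Consistency of the whitening).** *Under the above assumptions, if $\mu$ is symmetric, then almost surely*
$$\big\|\mathbf C^{-1/2}\check{\mathbf C}\,\mathbf C^{-1/2}-\mathbf I\big\|\to0,\qquad \max_i\left|\frac{\lambda_i(\check{\boldsymbol\Sigma})}{\lambda_i(\hat{\boldsymbol\Sigma})}-1\right|\to0 .$$
*If $\mu$ is not symmetric and $p=0$, the first quantity almost surely has a positive limit superior.*

*Proof.* See Appendix C. ∎

For symmetric $\mu$, the order estimate therefore sees asymptotically the same eigenvalues as if $\mathbf C$ were known. The theorem also gives the exact range, among bounded densities, of the norm consistency in Theorems 1 and 3 of [1].

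**Corollary 2 (Consistency in norm).** *Let $\mu$ have a bounded density. Then $\|\check{\mathbf C}-\mathbf C\|\to0$ almost surely if and only if $\mu$ is a little Zygmund measure, that is,*
$$\sup_x\big|\mu([x,x+\ell))-\mu([x-\ell,x))\big|=o(\ell).$$

### B. Validity of the Threshold

Avoiding false sources requires only a one-sided comparison of $\check{\mathbf C}$ with $\mathbf C$. The exact condition involves the Poisson integral $U(\omega,\ell)=\sum_kc_ke^{-\ell|k|}e^{ik\omega}$:
$$\liminf_{\ell\to0}\ \min_\omega\ \ell\,\partial_\ell\log U(\omega,\ell)\ \ge\ 0.\tag{3}$$

**Theorem 3 (Validity of the threshold).** *Let $p=0$.*

*(i) If (3) holds, then $\limsup\lambda_{\max}(\check{\boldsymbol\Sigma})/t\le1$ almost surely, for every admissible $(c,\alpha)$.*

*(ii) If (3) fails, there is $\varepsilon>0$ such that $\limsup\lambda_{\max}(\check{\boldsymbol\Sigma})/t\ge1+\varepsilon$ almost surely, whenever $c,\alpha<\varepsilon$.*

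*(iii) Condition (3) holds if $\sum|k||c_k|<\infty$. For every $a\in[0,1)$, it fails for some noise with $\sum|k|^a|c_k|<\infty$.*

*Proof.* See Appendix D and Example 3. ∎

## IV. Model Order Selection: A Lower Bound for Positive Rectifiers

### A. Whitening Step

The operator $\mathcal T$ corresponds to a rectangular taper, so one might hope that a better taper would whiten more noises. For $\mathbf Q\succeq0$ with trace one, define the **positive rectifier**
$$\mathcal T_{\mathbf Q}(\mathbf R)=m\,\mathcal T(\mathbf Q\circ\mathbf R).$$
It is the Toeplitz matrix with symbol $\sum_{j,l}Q_{jl}R_{jl}e^{i(j-l)\omega}$. It preserves the Loewner order and fixes $\mathbf I$.

These symbols are the normalized nonnegative quadratic spectral estimators that commute with frequency shifts [13]. They include nonnegative lag windows and the Welch and multitaper estimators. Call $m\max_jQ_{jj}$ the **peak factor**. It equals one for $\mathcal T$, where $Q_{jl}=1/m$, and for every lag window. The whitening bias is
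$$\beta_m(\mathbf Q)=\big\|\mathbf C^{-1/2}\mathcal T_{\mathbf Q}(\mathbf C)\,\mathbf C^{-1/2}-\mathbf I\big\| .$$

**Theorem 4 (Lower bound).** *Let $\mu$ be non-symmetric and let $P\in[1,\infty]$. If $P=\infty$, assume also that $\lambda_{\min}(\mathbf C_m)\ge m^{-B}$ for some $B\geq0$ and all large $m$. Then there is $\delta\in(0,1]$ such that, for infinitely many $m$,*
$$\beta_m(\mathbf Q)\ge\delta\quad\text{for every }\mathbf Q\text{ with peak factor at most }P .$$
*If $p=0$, every deterministic sequence of such rectifiers satisfies*
$$\limsup\big\|\mathbf C^{-1/2}\mathcal T_{\mathbf Q}(\hat{\mathbf C})\,\mathbf C^{-1/2}-\mathbf I\big\|\ge\delta\quad\text{almost surely.}$$

*Proof.* See Appendix B. ∎

The rectifiers may depend on $\mu$. Under either hypothesis, any noise whitened by some positive rectifier is thus already whitened by the one in [1].

### B. False Sources

For long-memory noise, every positive rectifier leads to a wrong order when $c$ and $\alpha$ are small.

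**Theorem 5 (Long memory).** *Let $p=0$. Let $\mu$ have a density bounded above and below on $[-\pi,\pi]$ by positive multiples of $|\omega|^{-a}$, where $0<a<1$. There is $\varepsilon>0$, depending only on $\mu$, with the following property. If $c,\alpha<\varepsilon$ and $\check{\mathbf C}=\mathcal T_{\mathbf Q}(\hat{\mathbf C})$ for any deterministic sequence of positive rectifiers, then $\liminf\lambda_{\max}(\check{\boldsymbol\Sigma})/t\ge1+\varepsilon$ almost surely.*

*Proof.* See Appendix D. ∎

## V. Examples and Comparisons

Every positive continuous density is symmetric. A jump contradicts the definition, and inequality (11) below excludes atoms and power-law poles and zeros. In particular, a Hölder density is symmetric exactly when it has no zero.

**Example 1: a noise with no spectral density is whitened.** Take the Riesz product
$$\mu=\prod_{j\ge1}(1+b_j\cos4^j\omega),\qquad 0<b_j\le\tfrac12,\quad b_j\to0,\quad\sum b_j^2=\infty .$$
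It is purely singular [14, Ch. V], and $c_{4^j}=b_j/2$ can decay arbitrarily slowly.

Write $\mu=R_J\mu_J$, where $R_J$ is the product of the first $J$ factors. The measure $\mu_J$ has period $2\pi4^{-J}$, and $\|(\log R_J)'\|_\infty\le2\sum_{j\le J}b_j4^j=o(4^J)$. Fix a large $L$ and choose $J$ with $L\le4^J\ell<4L$. Adjacent intervals of length $\ell$ then have mass ratio $(1+o(1))(1+O(1/L))$. Letting $L\to\infty$ shows that $\mu$ is symmetric.

**Example 2: a moving average is not whitened.** The density $1-\cos\omega$ satisfies the hypotheses placed on $\mathbf C$ in [1], [2]. It is not symmetric, and $\lambda_{\min}(\mathbf C)=1-\cos\frac\pi{m+1}$. Theorem 4 therefore applies with $P=\infty$.

For $p=0$ and constant textures, (2), (5) and Lemma 6 give $\lambda_{\min}(\check{\boldsymbol\Sigma})=O(1/m)$. On the other hand, $\lambda_{\min}(\hat{\mathbf S})$ stays away from zero because $c<1$. So the convergence $\|\check{\boldsymbol\Sigma}-\hat{\mathbf S}\|\to0$ stated in Theorems 2 and 4 of [1] needs a further hypothesis, such as the positivity assumed in [5].

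**Example 3: a summable noise produces false sources.** Fix $0\le a<s<1$. Let $b\ge0$ be smooth, nonzero and supported in $[-1,1]$. For $0<\eta<1/4$, take the density
$$f(\omega)=\sum_{j\ge1}2^{-sj}\,b\big((2^j\omega-1)/\eta\big),\qquad|\omega|\le\pi .$$
The $j$-th bump contributes $O(2^{-sj}(\eta2^{-j})^{-a})$ to $\sum|k|^a|c_k|$, so this sum is finite.

For $|y|\le\pi$ and $\ell\le1$, the Poisson kernel is comparable to $\ell/(\ell^2+y^2)$. Hence, with constants independent of $\eta$ and $j$,
$$U(2^{-j},\eta2^{-j})\ge2^{-sj}/\kappa,$$
$$U(2^{-j},2^{-j})\le\kappa\eta\Big(2^{-j}\sum_{i<j}2^{(1-s)i}+2^j\sum_{i\ge j}2^{-(1+s)i}\Big)\le\kappa\eta\,2^{-sj}.$$
Condition (3) would imply $U(\omega,\eta\ell)\le(1+o(1))U(\omega,\ell)$ uniformly in $\omega$. It therefore fails when $\eta$ is small.

| Spectrum | Summable correlations | Whitened | Threshold valid for all admissible $(c,\alpha)$ |
|---|---|---|---|
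| Positive continuous density | not always | yes | yes |
| Example 1 | no | yes | yes |
| Example 2 | yes | no | yes |
| Example 3 | yes | no | no |
| Long memory (Theorem 5) | no | no | no |

## VI. Conclusion

Symmetry of the spectral measure is the exact condition for the whitening step of [1], and (3) is the exact condition for its threshold to be valid for all admissible parameters. Positive windows cannot enlarge the first class, except possibly in one case that we leave open: an unbounded peak factor together with superpolynomial conditioning. The lower bound does not cover signed or nonlinear rectifiers, and by [6] it is false for signed ones.

## Appendix A: Preliminary Results

### A. Windows and test kernels

Write $\mathbf Q=\sum_r\mathbf q_r\mathbf q_r^H$. Its **window**
$$K(y)=\frac1{2\pi}\sum_r\Big|\sum_jq_{r,j}e^{ijy}\Big|^2$$
is a nonnegative trigonometric polynomial of degree less than $m$, with integral one over a period. Comparing coefficients gives $\mathcal T_{\mathbf Q}(\mathbf C)=\mathcal L_m(K*\mu)$.

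A **test kernel of order $m$** is a continuous $G\ge0$ with $G(y)=O(y^{-2})$ and $\widehat G(\xi)=0$ for $|\xi|\ge m$. Its periodization is a nonnegative trigonometric polynomial of degree less than $m$. By the Fejér–Riesz theorem, for each $x$ there is a vector $\mathbf z$ such that
$$\mathbf z^H\mathbf A\mathbf z=\sum_{|k|<m}\widehat G(k)a_ke^{ikx}\quad\text{for every Toeplitz }\mathbf A=(a_{j-l}).\tag{4}$$
For $\mathbf A=\mathbf C$, the right side is $(G*\mu)(x)$. Loewner inequalities thus give pointwise inequalities.

Fix a Schwartz function $\varphi\ge0$ of integral one with $\widehat\varphi$ supported in $(-1,1)$. Let $F(y)=(1-\cos y)/(\pi y^2)$. Then $\widehat F(\xi)=(1-|\xi|)_+$ and $\mathcal T(\mathbf C)=\mathcal L_m(F_m*\mu)$.

The window of $\mathcal T$ is $\sin^2(my/2)/(2\pi m\sin^2(y/2))$, which is at least $(1-\cos my)/(4\pi m)$. Since $\mathcal L_m$ ignores the frequencies $\pm m$,
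$$\mathcal T(\mathbf C)\succeq\frac{c_0}{2m}\,\mathbf I .\tag{5}$$

### B. Analysis of the fluctuations

**Lemma 6.** *(i) Almost surely,*
$$\pm(\check{\mathbf C}-\mathcal T(\mathbf C))\preceq o(1)\,\mathcal T(\mathbf C)+r_m\mathbf I,$$
*where $r_m=O(m^{-3/4})$. If $p=0$, one may take $r_m=0$.*

*(ii) If $p=0$, then for each deterministic sequence of nonzero $\mathbf W\succeq0$, $\operatorname{Tr}(\mathbf W\hat{\mathbf C})/\operatorname{Tr}(\mathbf W\mathbf C)\to1$ almost surely.*

*Proof.* Put $w_i=1$ for the SCM and $w_i=v(\tau_i\gamma)/a_N$ for the FP estimator. Almost surely the $w_i$ are bounded, $N^{-1}\sum w_i\tau_i\to1$, and $\max w_i\tau_i=O(N^{1-\epsilon})$ for some $\epsilon>0$. By (1),
$$\pm\Big(\hat{\mathbf C}-\frac1N\sum_iw_i\mathbf y_i\mathbf y_i^H\Big)\preceq o(1)\,\mathbf C .$$
It therefore suffices to treat the weighted sum.

For a unit vector $\mathbf e$, the variable $|\mathbf e^H\mathbf x_i|^2$ has mean one and $k$-th moment at most $k!$. Condition on the textures. By Bernstein's concentration inequality, $N^{-1}\sum w_i\tau_i|\mathbf e^H\mathbf x_i|^2$ differs from its mean by more than $\eta\le1$ with probability at most $2\exp(-\eta^2N^\epsilon/\kappa)$. By Borel–Cantelli, these sums tend to one uniformly over any deterministic family of polynomially many unit vectors. Taking the eigenvectors of $\mathbf C^{1/2}\mathbf W\mathbf C^{1/2}$ proves (ii).

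For (i), we use a frequency grid as in [1], [5]. The symbol of $\mathcal T(\mathbf R)$ is $\mathbf d^H\mathbf R\mathbf d$, where $\mathbf d(\omega)=m^{-1/2}(e^{-ij\omega})_j$. Put
$$\bar f=\mathbf d^H\mathbf C\mathbf d\le mc_0,\qquad f_0=\frac1N\sum_iw_i\tau_i|\mathbf d^H\mathbf C^{1/2}\mathbf x_i|^2 .$$
On a uniform grid of $m^4$ points, $f_0/\bar f\to1$ uniformly. Both functions are trigonometric polynomials of degree less than $m$. Bernstein's derivative inequality then bounds their sup norms by $O(m)$ and their derivatives by $O(m^2)$. Thus $|f_0-\bar f|\le o(1)\bar f+O(m^{-2})$ everywhere, and (5) absorbs the last term after applying $\mathcal L_m$.

With sources, put $f_1=N^{-1}\sum w_i|\mathbf d^H\mathbf y_i|^2$. Assumption 3 gives $\|\mathbf M^H\mathbf d\|=O(m^{-1/2})$, so $|\sqrt{f_1}-\sqrt{f_0}|=O(m^{-1/2})$. Hence $|f_1-f_0|\le m^{-1/4}f_0+O(m^{-3/4})$. ∎

## Appendix B: Proof of Theorem 4

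Suppose the first assertion fails. Then there is a sequence of rectifiers, with peak factors at most $P$, such that $\beta_m\to0$. Parts 1 to 4 deduce that $\mu$ is symmetric.

### Part 1: a bounded peak factor forces polynomial conditioning

Let $P<\infty$. Parseval's identity in the convolution variable gives
$$(K*K)(x)=\frac1{2\pi}\sum_{r,r'}\sum_{|k|<m}\Big|\sum_lq_{r,l+k}\,q_{r',l}\,e^{ilx}\Big|^2 .$$
The product tapers with index $k$ are supported on $m-|k|$ consecutive positions. Their total energy is $\pi_k=\sum_lQ_{l+k,l+k}Q_{ll}$. These energies sum to one and satisfy $\pi_k\le P/m$. For $m\ge4P$, the indices $|k|\ge m/(8P)$ therefore carry at least half of the energy.

With $m'=\lfloor(1-\frac1{8P})m\rfloor$, it follows that
$$K*K*\mu\ \ge\ \sum_k\pi_k\,\lambda_{\min}(\mathbf C_{m-|k|})\ \ge\ \tfrac12\lambda_{\min}(\mathbf C_{m'}).$$
When $\beta_m\le1$, we also have $\mathcal L_m(K*K*\mu)=\mathcal T_{\mathbf Q}(\mathcal T_{\mathbf Q}(\mathbf C))\preceq4\mathbf C$. Hence $\lambda_{\min}(\mathbf C_m)\ge\lambda_{\min}(\mathbf C_{m'})/8$ for all large $m$. Iterating gives $\lambda_{\min}(\mathbf C_m)\ge m^{-B}$ for some $B\ge0$ and all large $m$.

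This bound now holds in both cases of the theorem. Set $A=1+B/2$.

### Part 2: a gradient estimate for convolution powers

Call a smooth positive periodic function $w$ **regular** if
$$w(x+y)\le(1+m|y|)^{2A}w(x)\quad\text{for all }x,y .$$
Convolution with a probability measure preserves regularity.

**Lemma 7.** *Let $A\ge1$, let $w$ be regular, let $K$ be any window of degree less than $m$, and let $n\ge2$. Then $H=K^{*n}*w$ satisfies*
$$|(\log H)'|\le\kappa\,m\,n^{-1/3},$$
*where $\kappa$ depends only on $A$.*

*Proof.* By Fejér–Riesz, $K=|q|^2$ for a trigonometric polynomial $q$ of degree less than $m$. Thus $K'^2/K\le4|q'|^2$ off the finitely many zeros of $K$.

Choose a Schwartz function $\chi$ with $\widehat\chi(\xi)=i\xi$ on $[-1,1]$. Then $q'=m\,\chi_m*q$, and Cauchy–Schwarz gives $|q'|^2\le m^2\|\chi\|_1\,|\chi_m|*K$. Every regular $\tilde w$ satisfies $|\chi_m|*\tilde w\le\kappa\tilde w$. Consequently
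$$(K'^2/K)*\tilde w\le\kappa m^2\,K*\tilde w .\tag{6}$$

Fix $x$, and give $(y_1,\dots,y_n)\in[0,2\pi)^n$ the probability density
$$H(x)^{-1}\,w(x-y_1-\dots-y_n)\prod_iK(y_i).$$
Put $\zeta_i=K'(y_i)/K(y_i)$. A derivative of a convolution can be placed on any factor, so
$$\mathbb E\zeta_i=\frac{H'(x)}{H(x)},\qquad \mathbb E\zeta_i\zeta_j=\frac{H''(x)}{H(x)}\quad(i\ne j).$$
Thus $\operatorname{Cov}(\zeta_i,\zeta_j)=(\log H)''(x)$ for $i\ne j$. Inequality (6), with $\tilde w=K^{*(n-1)}*w$, gives $\mathbb E\zeta_i^2\le\kappa m^2$. Since $\sum_i\zeta_i$ has nonnegative variance,
$$(\log H)''\ge-\frac{\kappa m^2}{n-1}\quad\text{everywhere.}$$

Now take $|y|=n^{2/3}/m$, with the sign of $(\log H)'(x)$. Taylor's formula and the regularity of $H$ give
$$|y|\,|(\log H)'(x)|\le2A\log(1+n^{2/3})+\frac{\kappa m^2y^2}{2(n-1)}\le\kappa n^{1/3}.\qquad∎$$

### Part 3: small bias implies flatness in frequency

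Define
$$V(x,\ell)=\int_{\mathbb R}\frac{d\mu(\omega)}{(\ell^2+(x-\omega)^2)^A},\qquad \Omega(\ell)=\sup_x\sup_{|y|\le\ell}\left|\log\frac{V(x+y,\ell)}{V(x,\ell)}\right| .$$
The integrand, and hence $V$, satisfies
$$V(x+y,\ell)\le(1+|y|/\ell)^{2A}\,V(x,\ell).\tag{7}$$

**Lemma 8.** *For every $m$, every positive rectifier and every $L\ge1$,*
$$\Omega(L/m)\le\kappa\big(L^{-1}+L^6\beta_m(\mathbf Q)\big),$$
*where $\kappa$ depends only on $A$.*

*Proof.* By (7), $\Omega\le2A\log2$. We may therefore assume that $L$ is large and that $\beta=\beta_m(\mathbf Q)\le1/2$.

Put $w=V(\cdot,L/m)$ and $h=\varphi_m*w$. By (7), $w$ is regular and
$$|h/w-1|\le\int\varphi(y)\big((1+|y|/L)^{2A}-1\big)dy\le\kappa/L .$$
The function $h$ is the convolution of $\mu$ with a test kernel of order $m$. So (4) gives $(1-\beta)h\le K*h\le(1+\beta)h$. Iterating, $H=K^{*n}*w$ satisfies $|\log(H/w)|\le\kappa/L+2n\beta$. Lemma 7 now yields
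$$\Omega(L/m)\le\kappa/L+4n\beta+\kappa Ln^{-1/3}.$$
Take $n=\lceil L^6\rceil$. ∎

Apply the lemma with $m=\lceil L_0/\ell\rceil$ and $L=m\ell$. Letting $\ell\to0$ and then $L_0\to\infty$ shows that $\Omega(\ell)\to0$.

### Part 4: flatness implies symmetry

*1) A differential equation across scales.* Differentiating the integrand gives $|\ell^3V_{xxx}|\le\kappa V$. A second difference with step $\theta\ell$, where $0<\theta\le1$, then gives $|\ell^2V_{xx}/V|\le\kappa(\Omega(\ell)/\theta^2+\theta)$. Hence $\ell^2V_{xx}/V\to0$ uniformly in $x$.

Direct differentiation also gives
$$V_{xx}+V_{\ell\ell}+\frac{2A}\ell V_\ell=0 .$$
Set $s=\log(1/\ell)$, $b=2A-1\ge1$ and $\rho=\partial_s\log V\in(0,2A]$. The equation becomes
$$\partial_s\rho=\rho(b-\rho)-\ell^2V_{xx}/V.\tag{8}$$
This is a logistic equation with a uniformly vanishing perturbation.

*2) Exclusion of the equilibrium $\rho=0$.* Take $m=\lceil1/\ell\rceil$. By (7), (4) and Part 1, for small $\ell$,
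$$\kappa V(x,\ell)\ \ge\ (\varphi_m*V(\cdot,\ell))(x)\ \ge\ \lambda_{\min}(\mathbf C_m)\int_{\mathbb R}\frac{dy}{(\ell^2+y^2)^A}\ \ge\ \frac1{\kappa\ell}.\tag{9}$$
Fix $\eta\in(0,1/4)$. Choose $s_0$ so that the perturbation in (8) is at most $\eta/4$ in modulus for $s\ge s_0$. By (9), $\int_{s_0}^s\rho\ge s-O(1)$ uniformly in $x$. So there is $s_1$, independent of $x$, such that $\rho\ge1/2$ at some time in $[s_0,s_1]$.

For $s\ge s_0$, equation (8) gives $\partial_s\rho\ge\eta/4$ when $\eta\le\rho\le b-\eta$, and $\partial_s\rho\le-\eta/4$ when $\rho\ge b+\eta$. Therefore $|\rho-b|\le\eta$ for all $s\ge s_1+8A/\eta$. This proves that $\rho\to b$ uniformly. Together with $\Omega\to0$, it gives
$$\frac{V(x+\ell y,\ell r)}{V(x,\ell)}\to r^{-b}\qquad(\ell\to0),\tag{10}$$
uniformly in $x$, for every fixed $y\in\mathbb R$ and $r>0$.

*3) Identification of the local limits.* Take any $x_j$ and any $\ell_j\to0$, and put
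$$\nu_j(E)=\frac{\mu(x_j+\ell_jE)}{\ell_j^{2A}\,V(x_j,\ell_j)},\qquad G(\xi)=(1+\xi^2)^{-A}.$$
Each $G\,d\nu_j$ is a probability measure. Along a subsequence, these converge weakly on $\mathbb R\cup\{\infty\}$ to $G\,d\nu$ plus a mass $\sigma\ge0$ at infinity.

The function $\xi\mapsto(1+\xi^2)^A/(r^2+(y-\xi)^2)^A$ is continuous on this space and equals one at infinity. Integrating it and using (10) gives
$$(G_{1/r}*\nu)(y)=1-\sigma r^b .$$
As $r\to0$, the left side converges vaguely to $\|G\|_1\nu$. So $\nu$ is a positive multiple of Lebesgue measure, and $\nu_j([0,1))/\nu_j([-1,0))\to1$ along the subsequence. The sequences $x_j,\ell_j$ were arbitrary, so $\mu$ is symmetric. This contradiction proves the first assertion.

### Part 5: the random estimator

Choose a deterministic $\mathbf z$ with $\mathbf z^H\mathbf C\mathbf z=1$ and $|\mathbf z^H\mathcal T_{\mathbf Q}(\mathbf C)\mathbf z-1|=\beta_m(\mathbf Q)$. The map $\mathbf R\mapsto\mathbf z^H\mathcal T_{\mathbf Q}(\mathbf R)\mathbf z$ is a nonzero positive linear functional. By Lemma 6(ii), its values at $\hat{\mathbf C}$ and $\mathbf C$ have ratio tending to one. The whitening error is therefore at least $\min(\beta_m(\mathbf Q),1)-o(1)$. ∎

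## Appendix C: Proofs of Theorem 1 and Corollary 2

### A. Proof of Theorem 1

The negative statement is Theorem 4 with $P=1$.

Let $\mu$ be symmetric, and put $D(x,\ell)=\mu([x-\ell,x+\ell))/(2\ell)$. Then $D(x,2\ell)/D(x,\ell)\to1$ uniformly as $\ell\to0$. For $\ell$ bounded away from zero, $D$ is bounded above and below by positive constants. Iterating over dyadic scales gives, for each $\eta>0$,
$$\kappa_\eta^{-1}L^{-\eta}\le\frac{D(x,L\ell)}{D(x,\ell)}\le\kappa_\eta L^\eta\qquad(\ell\le1\le L).\tag{11}$$

For any sequence $x_m$, consider the measures $\nu_m(E)=m\,\mu(x_m+E/m)/D(x_m,1/m)$. They give mass $2$ to $[-1,1)$. By symmetry, the mass of each fixed interval $[j/k,(j+1)/k)$ tends to $1/k$. So $\nu_m$ converges vaguely to Lebesgue measure.

By (11) with $\eta=1/4$, we have $\int_{|y|>L}y^{-2}d\nu_m\le\kappa L^{-3/4}$. Hence, for every continuous $G=O(y^{-2})$ of integral one,
$$\frac{(G_m*\mu)(x)}{D(x,1/m)}\to1\quad\text{uniformly in }x .$$

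Apply this to $G=F$ and to $G=2F_2-F$, whose Fourier transform equals one on $[-1,1]$. The two functions $G_m*\mu$ are symbols of $\mathcal T(\mathbf C)$ and of $\mathbf C$, respectively. Their ratio tends uniformly to one, so the bias of $\mathcal T$ tends to zero.

Inequality (11) also gives $\mathcal T(\mathbf C)\succeq m^{-1/2}\mathbf I$ for large $m$. The term $r_m$ in Lemma 6 is thus negligible, which proves the first limit. The singular values of $\mathbf B$ in (2) then tend uniformly to one, and the min-max principle gives the second limit. ∎

### B. Proof of Corollary 2

Let $f$ be the bounded density. Lemma 6 gives $\|\check{\mathbf C}-\mathcal T(\mathbf C)\|\to0$. Since $\mathcal T(\mathbf I)=\mathbf I$, the norm $\|\mathcal T(\mathbf C)-\mathbf C\|$ is comparable to the whitening bias of $\mathcal T$ for the density $f+1$. By the preceding proof and Theorem 4, this bias tends to zero exactly when $f+1$ is symmetric. As $f+1$ is bounded above and below, that is the stated condition. ∎

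## Appendix D: Proofs of Theorem 3 and Theorem 5

### A. Reduction to the bias

Let $p=0$ and $e_m=\lambda_{\max}(\mathcal T_{\mathbf Q}(\mathbf C)^{-1}\mathbf C)$. By (2),
$$\lambda_{\max}(\check{\boldsymbol\Sigma})=\max_{\mathbf z\ne0}\ \frac{a_N\,\mathbf z^H\hat{\mathbf C}_{FP}\mathbf z}{\mathbf z^H\check{\mathbf C}\mathbf z}.$$
Insert a deterministic $\mathbf z$ attaining $e_m$. Lemma 6(ii) and $a_N\ge1/\gamma$ give
$$\frac{\lambda_{\max}(\check{\boldsymbol\Sigma})}t\ \ge\ (1-o(1))\,e_m\,\frac{1-c(1+\alpha)}{(1+\alpha)(1+\sqrt c)^2}.\tag{12}$$

In the other direction, $\psi\le(1+\alpha)/(1-\frac mN(1+\alpha))$ and $\|N^{-1}\sum\mathbf x_i\mathbf x_i^H\|\to(1+\sqrt c)^2$. As in [1], this and (1) give $\|\hat{\boldsymbol\Sigma}\|\le(1+o(1))t$. For the rectifier $\mathcal T$, Lemma 6(i) and (2) then give
$$\lambda_{\max}(\check{\boldsymbol\Sigma})/t\le(1+o(1))\,e_m .$$
Parts (i) and (ii) of Theorem 3 thus reduce to showing that (3) is equivalent to
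$$\mathbf C\preceq(1+o(1))\,\mathcal T(\mathbf C).\tag{13}$$

### B. Proof of Theorem 3

*1) Condition (13) implies (3).* The matrix $n(\mathbf C_n-\mathcal T(\mathbf C_n))$ has entries $|j-l|c_{j-l}$. Given $\eta\in(0,1)$, condition (13) provides $M$ such that this matrix is at most $(\eta(n-1)+M)\mathbf C_n$ for all $n\ge1$. For $\sigma>0$, apply (4) with $G=F_\sigma$ and $n=\lceil\sigma\rceil$:
$$\sum_k|k|(1-|k|/\sigma)_+c_ke^{ik\omega}\le(\eta\sigma+M)(F_\sigma*\mu)(\omega).$$
Pólya's mixture formula reads
$$e^{-\ell|k|}=\int_0^\infty(1-|k|/\sigma)_+\,\ell^2\sigma e^{-\ell\sigma}d\sigma .$$
It gives $U=\int(F_\sigma*\mu)\,\ell^2\sigma e^{-\ell\sigma}d\sigma$. Differentiating gives $2U-\ell U_\ell=\int(F_\sigma*\mu)\,\ell^3\sigma^2e^{-\ell\sigma}d\sigma$. Integrating the inequality above against $\ell^3\sigma e^{-\ell\sigma}d\sigma$ therefore yields
$$-\ell U_\ell\le\eta(2U-\ell U_\ell)+M\ell U .$$
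So $-\ell U_\ell/U\le(2\eta+M\ell)/(1-\eta)$, which proves (3).

*2) Condition (3) implies (13).* For a real function $w$ on $[0,1]$, write $\mathbf C[w]=(w(|j-l|/m)\,c_{j-l})$. We first show that
$$\pm\,\mathbf C[w]\preceq\kappa\|w\|_{C^2[0,1]}\,\big(\mathbf C+\mathcal T(\mathbf C)\big).\tag{14}$$
For a vector $\mathbf z$, put $Z(\xi)=\sum_{j/m\le\xi}z_j$. For $0<\sigma\le1$,
$$\sum_{j,l}\Big(\sigma-\frac{|j-l|}m\Big)_+\bar z_jz_l=\int_0^2|Z(\xi)-Z(\xi-\sigma)|^2d\xi\le4\int_0^1|Z|^2+4\Big|\sum_jz_j\Big|^2 .$$
At $\sigma=1$, the left side is at least $\int_0^1|Z|^2$. The Schur product theorem therefore gives $0\preceq\mathbf C[(\sigma-x)_+]\preceq4(\mathcal T(\mathbf C)+\mathbf C)$. Now (14) follows from Taylor's formula
$$w(x)=w(1)-w'(1)(1-x)+\int_0^1w''(\sigma)(\sigma-x)_+\,d\sigma .$$

Fix $\theta\in(0,1]$. For large $m$, condition (3) gives $-\ell U_\ell\le\theta^2U$ at $\ell=\theta/m$. Applying $\mathcal L_m$ gives $\mathbf C[xe^{-\theta x}]\preceq\theta\,\mathbf C[e^{-\theta x}]$. By (14),
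$$\mathbf C-\mathcal T(\mathbf C)=\mathbf C[x]\preceq\mathbf C\big[x-xe^{-\theta x}+\theta e^{-\theta x}\big]\preceq\kappa\theta\,\big(\mathbf C+\mathcal T(\mathbf C)\big).$$
The constant $\kappa$ is absolute and $\theta$ is arbitrary, so (13) follows.

*3) Proof of (iii).* If $\sum|k||c_k|<\infty$, then $U$ and $U_\ell$ extend continuously to $\ell=0$. The lower bound on the Poisson kernel gives $U\ge\ell/\kappa$ for $\ell\le1$. Hence $U_\ell(\omega,0)>0$ wherever $U(\omega,0)=0$, and so $U_\ell>0$ in a neighbourhood of these points. Outside that neighbourhood, $U$ is bounded below and $\ell U_\ell\to0$ uniformly. This proves (3). Example 3 proves the remaining statement. ∎

### C. Proof of Theorem 5

Take $A=1$, so that $U=\ell V/\pi$, and put $h=\varphi_m*U(\cdot,1/m)$. By (7), $h$ is regular and $h(0)\ge m^a/\kappa$. Since $\mathbf C\preceq e_m\mathcal T_{\mathbf Q}(\mathbf C)$, identity (4) gives $h\le e_mK*h$. Iterating gives $h\le e_m^nH$, where $H=K^{*n}*h$.

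Let $m\ge n$ and $J=[0,n^{1/3}/m]$. By Lemma 7, $H(0)$ is at most $\kappa$ times the mean of $H$ on $J$. The function $H$ is an average of translates of the density, so this mean is at most $\kappa|J|^{-a}$. Therefore
$$e_m^n\ge n^{a/3}/\kappa ,$$
with $\kappa$ independent of $n$. Fix $n$ so that the right side is at least $2$. Then $e_m\ge2^{1/n}$ for all $m\ge n$ and every positive rectifier. Inequality (12) completes the proof. ∎
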